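# Approximating Shor's SDP for $\ell_0$-penalized quadratic programs at almost the cost of conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the common bound of Shor's SDP and the optimal perspective formulation, for problems with $n$ indicator variables and a positive definite matrix $Q$ of condition number at most $\kappa$. Suppose that the indicators are penalized but not otherwise constrained, and that the continuous variables have at most simple bounds. For fixed $\varepsilon,\alpha>0$, we give a randomized algorithm that starts from the solution of the natural continuous relaxation and uses $\kappa^{1/2+\alpha}\operatorname{polylog}(n)$ matrix–vector products with $Q$, with $O(n)$ other operations per product. It finds a perspective formulation attaining a $1-\varepsilon$ fraction of the improvement due to Shor's SDP, and estimates this improvement within a factor $1+\varepsilon$. Such an estimate requires $\Omega(\sqrt\kappa)$ products in the worst case. Under arbitrary closed convex side constraints, $\kappa^{1+\alpha}\operatorname{polylog}(n)$ products suffice, together with as many convex subproblems that do not involve $Q$.

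## 1. Introduction

This paper concerns the problem

$$
(\mathsf{QI})\qquad
\begin{aligned}
\min\;& a'x+b'y+y'Qy\\
\text{s.t.}\;& y_i(1-x_i)=0\quad \forall i\in[n]\\
& x\in\{0,1\}^n,\quad (x,y)\in\mathcal X,
\end{aligned}
$$

in which $I\preceq Q\preceq\kappa I$ for a known $\kappa$. The closed convex set $\mathcal X\subseteq\mathbb R^{2n}$ collects the side constraints, including any sign restrictions on $y$. When $\mathcal X$ does not restrict $x$, this is $\ell_0$-penalized least squares [5]. Constraints on $x$ arise, for instance, in portfolio selection [3].

The perspective reformulation [8, 10] strengthens the continuous relaxation of $(\mathsf{QI})$ by extracting a diagonal matrix from $Q$. Its strength depends on the diagonal, and the best choice is given by a semidefinite program [5, 22]. Han, Gómez and Atamtürk [11] prove that this optimal perspective formulation is equivalent to Shor's SDP [16]. They suggest computing the optimal diagonal and then branching on the resulting conic quadratic model.

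This leaves the SDP to be solved. Interior point methods, including the recent one in [17], work with dense $n\times n$ matrices. Specialized approaches [9, 12] address the cost in practice. Matrix multiplicative weights yields nearly linear time algorithms for the max-cut SDP and for packing SDPs with a linear objective [1, 2]. Here, however, the objective is a nonsmooth function of the diagonal, defined by a problem that need not be convex when the diagonal is infeasible. Closest to our work, Jambulapati et al. [13] find a nearly optimal diagonal preconditioner with $\widetilde O(\kappa_*^{3/2})$ products, where $\kappa_*$ is the best attainable condition number. To our knowledge, no nearly linear time bound is available for the optimal perspective formulation, even for bounded $\kappa$.

We show that, at any fixed relative accuracy, the number of products needed is polylogarithmic in $n$. When $\mathcal X$ does not restrict $x$, the exponent of $\kappa$ can be made arbitrarily close to $1/2$. This is the exponent of the conjugate gradient method for a single linear system in $Q$, and we prove that it cannot be lowered. For general $\mathcal X$ the exponent is arbitrarily close to $1$. The side constraints enter only through subproblems that do not contain $Q$, and for simple bounds on $y$ these take nearly linear time.

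The proof uses both sides of the equivalence in [11]. Up to scaling, the multipliers of Shor's complementarity constraints are the square roots of the perspective diagonal. We generate cuts in the perspective coordinates but average iterates in Shor's coordinates, which reduces the iteration count from about $\kappa$ to about $\sqrt\kappa$. A cut itself costs about $\sqrt\kappa$ products. We remove almost all of this second factor by nesting cheaper cuts for better conditioned shifts of $Q$.

The tools combined with these two ideas are known: sketched matrix exponentials [2], prox-linear steps [6] and accelerated gradient steps [15, 19]. Shifts of $Q$ are used as a homotopy in [13], and calling expensive oracles less often than cheap ones is the principle of gradient sliding [14].

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|y\|_Q^2=y'Qy$ and $q(y)=b'y+y'Qy$. Powers of vectors are componentwise, and $0/0=0$. The subscript $i$ denotes a coordinate, while $t$ and $k$ denote iterations. We assume $n\ge3$, and $C$ denotes a large absolute constant. A *product* is a multiplication of a vector by $Q$. Operations are counted in exact real arithmetic, with Gaussian sampling allowed.

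## 2. Shor's SDP vs. conjugate gradients

In this section we recall the relaxations and state the two theorems.

Let $\mathcal C$ be the convex set of all $(x,y)\in\mathcal X$ with $0\le x\le1$ and with $y_i=0$ whenever $x_i=0$. We assume $\mathcal C\neq\emptyset$. For $d\ge0$, let

$$
v(d)=\inf_{(x,y)\in\mathcal C}\; a'x+q(y)+\sum_i d_i\Big(\frac{y_i^2}{x_i}-y_i^2\Big).
$$

This is the perspective relaxation, which is convex when $d$ belongs to

$$
\mathcal D=\{d\ge0:\operatorname{diag}(d)\preceq Q\}.
$$

The natural continuous relaxation has value $v_0=v(0)$. Let $\hat y$ be the $y$-part of its minimizer over the closure of $\mathcal C$.

The optimal perspective formulation is

$$
\begin{aligned}
\min\;& a'x+b'y+\langle Q,Y\rangle\\
\text{s.t.}\;& Y\succeq yy',\quad y_i^2\le Y_{ii}x_i\quad\forall i\in[n]\\
&0\le x\le1,\quad (x,y)\in\mathcal X.
\end{aligned}
$$

Shor's SDP replaces the constraints on $Y$ by

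$$
\begin{pmatrix}Y&U\\U'&V\end{pmatrix}\succeq\begin{pmatrix}y\\x\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}',\qquad U_{ii}=y_i,\quad V_{ii}=x_i\quad\forall i\in[n].
$$

**Proposition 1** ([5]; Proposition 1 and Theorem 1 in [11]). *Both formulations have optimal value $v^*=\max_{d\in\mathcal D}v(d)$.*

The statements in [11] include the constraint $y\ge0$, but their proofs do not depend on it.

**Theorem 1.** *Let $I\preceq Q\preceq\kappa I$. Set $r=2$ if $\mathcal X=\mathbb R^n\times\mathcal Y$ for some $\mathcal Y$, and $r=1$ otherwise. For an integer $J\ge1$ and $\varepsilon,\delta\in(0,1/2)$, let*

$$
N=\kappa^{\frac1r+\frac1{2J}}\,(C\log n)^J\,\varepsilon^{-9}\log^3\frac{n\kappa}{\varepsilon\delta}.
$$

*There is a randomized algorithm that, from any starting point $\tilde y$, returns $d$ and $\nu$ such that, with probability at least $1-\delta$, we have $d\in\mathcal D$ and*

$$
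v(d)\le v^*\le\nu\le v(d)+\varepsilon\big(v^*-v_0+\|\tilde y-\hat y\|_Q^2\big).\tag{1}
$$

*It uses at most $N$ products, at most $N$ subproblems of the form (5), and $O(nN)$ other operations. If $r=2$ and $\mathcal Y$ is a product of closed intervals, bounded or not, the subproblems are solved within these $O(nN)$ operations.*

Subproblem (5) is a conic quadratic program over the side constraints with $O(n)$ additional variables and nonzeros. The last term of (1) vanishes for $\tilde y=\hat y$. From any other point, accelerated proximal gradient reduces it by a factor $\Lambda\geq 2$ in $O(\sqrt\kappa\log(\kappa\Lambda))$ iterations [15].

For example, take $\ell_0$-penalized ridge regression with design matrix $A$, with or without $y\ge0$. Fix $\varepsilon$ and $\delta$, and let $\tilde y=\hat y$. For bounded $\kappa$, the running time is $\widetilde O(\operatorname{nnz}(A)+n)$. For $\kappa\le\operatorname{poly}(n)$, the choice $J=\lceil\sqrt{\log n}\,\rceil$ gives time $\sqrt\kappa\,(\operatorname{nnz}(A)+n)\,n^{o(1)}$.

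**Theorem 2.** *For every sufficiently large $\kappa$ there is $n=\Theta(\sqrt\kappa)$ with the following property. Consider a randomized algorithm that is given $a,b,\hat y,\kappa$ and accesses $Q$ only through products. Suppose that on every instance with $I\preceq Q\preceq\kappa I$ and $\mathcal X=\mathbb R^n\times\mathbb R^n_+$ it returns, with probability at least $2/3$, a number $\nu$ with $v^*\le\nu\le v^*+(v^*-v_0)$. Then it uses $\Omega(\sqrt\kappa)$ products in the worst case.*

## 3. The upper bound

We first write the relaxation as a saddle point problem that is linear in $\theta=d^{1/r}$. We then show how to enforce the semidefinite constraint on average, and finally give the algorithm.

For $R\succ0$ and $\theta\ge0$, define

$$
\mu_R(\theta)=\min\{s\ge0:\operatorname{diag}(\theta^r)\preceq s^rR\},\qquad \mu=\mu_Q.
$$

For $r=1$ this is the largest eigenvalue of $R^{-1/2}\operatorname{diag}(\theta)R^{-1/2}$. For $r=2$ it is the operator norm of $\operatorname{diag}(\theta)R^{-1/2}$. Thus $\mu_R$ is convex and positively homogeneous, and $\theta^r\in\mathcal D$ if and only if $\mu(\theta)\le1$.

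### 3.1. A saddle point form

When $r=2$ we may assume $a\ge0$. Indeed, if $a_i<0$, then $x_i=1$ is optimal, and replacing $a_i$ by $0$ shifts all values by a constant.

Let $z=(u,y)$, and let $z^c=(u^c,y^c)$ be an arbitrary point, called the center. We use the following objects.

| | $r=1$ | $r=2$ |
|---|---|---|
| $\mathcal Z$ | $\mathcal C$ | $\prod_i[-\sqrt{a_i},\sqrt{a_i}]\times\mathcal Y$ |
| $h(u)$ | $a'u$ | $u'u$ |
| $w_i(z)$ | $y_i^2/u_i-y_i^2$ | $2(\sqrt{a_i}\,\lvert y_i\rvert-u_iy_i)$ |
| $w_i^c(z)$ | $w_i(z)+(y_i-y_i^c)^2$ | $w_i(z)+2(u_i-u_i^c)(y_i-y_i^c)$ |

In both cases, put

$$
G(z,\theta)=q(y)+h(u)+\theta'w(z),\qquad \|z\|^2=\|y\|_Q^2+(r-1)|u|^2,\qquad \hat z=(0,\hat y).
$$

For $r=2$ and $y\ge0$, the substitution $u_i=\sqrt{a_i}\,x_i$ turns $G$ into

$$
a'x+q(y)+\sum_i a_i(x_i^2-x_i)+\sum_i2\sqrt{a_i}\,\theta_i\,y_i(1-x_i).
$$

This is the Lagrangian behind Shor's SDP with half of its multipliers fixed. Reformulations of this type are studied in [21].

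**Proposition 2.** *For all $\theta\ge0$ and $z\in\mathcal Z$:*

(a) *$\inf_{\mathcal Z}G(\cdot,\theta)=v(\theta^r)$;*

(b) *$w(z)\ge0$ and $G(z,0)\ge v_0+\|z-\hat z\|^2$;*

(c) *each $w_i^c$ is convex, and $|\theta'(w^c(z)-w(z))|\le\mu(\theta)\|z-z^c\|^2$.*

*Proof.* For $r=1$, part (a) is the definition of $v$. For $r=2$, fix $y$ and let $p=\theta_i|y_i|$. Both

$$
\inf_{0<x_i\le1}\; a_ix_i+p^2(1/x_i-1)\qquad\text{and}\qquad\min_{|u_i|\le\sqrt{a_i}}\;u_i^2+\theta_iw_i(z)
$$

equal $2\sqrt{a_i}\,p-p^2$ if $p\le\sqrt{a_i}$, and $a_i$ otherwise. This proves (a).

In (b), the first claim follows from the bounds on $u$. The second follows from the first-order optimality condition of the natural relaxation.

In (c), the added term cancels the nonconvex quadratic part of $w_i$. For $r=1$ the bound is the definition of $\mu$. For $r=2$ the left side is at most $2\mu(\theta)\,|u-u^c|\,\|y-y^c\|_Q\le\mu(\theta)\|z-z^c\|^2$. ∎

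### 3.2. Enforcing the semidefinite constraint on average

Call $\pi>0$ a *price* if $\pi'd\le1$ for all $d\in\mathcal D$. The procedures below announce a price in each round and then receive a response, which may depend on everything announced so far. They spend $O(n)$ operations per product.

**Proposition 3.** *Let $R$ be $Q$ plus a nonnegative multiple of $I$, with spectrum in a known interval $[\lambda,\chi\lambda]$, $\chi\geq 2$. Let $0<\tau\le1/6$, $L>0$, $\rho\ge1$ and $m\ge10\rho\tau^{-3}\log n$. Let $\beta_1,\dots,\beta_m\in[0,2/m]$ sum to one.*

*There is a procedure that announces $\pi_1,\dots,\pi_m$ such that the following holds with probability at least $1-m\delta$. As long as the responses $\theta_k\ge0$ satisfy*

$$
\mu_R(\theta_k)\le\rho L,\qquad \pi_k'\theta_k^r\le L^r,
$$

*the announced vectors are prices, and at the end*

$$
\mu_R\Big(\sum_k\beta_k\theta_k\Big)\le(1+6\tau)L.
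$$

*Each round costs $O(\sqrt\chi\,\tau^{-4}\log^3\frac{n\chi}{\tau\delta})$ products.*

*Proof.* By scaling the responses, assume $L=1$.

The function $s^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the ellipse with foci $1,\chi$ that passes through $1/2$. Its Chebyshev interpolant of degree $l$ on $[1,\chi]$ therefore has error $O(\sqrt\chi\,(1+\chi^{-1/2})^{-l})$ [18, Theorem 8.2]. After rescaling, we obtain a polynomial $H\succ0$ in $R$, of degree $O(\sqrt\chi\log(\chi/\tau))$, with

$$
R\preceq H^{-2}\preceq(1+\tau)R.
$$

Let $\eta=\tau^{-2}\log n$ and $\sigma_k=\sum_{l\le k}\beta_l\theta_l$, and define

$$
A_k=H\operatorname{diag}(\sigma_k^r)H,\qquad
\Phi_k=\frac1\eta\log\operatorname{Tr}e^{\eta A_k},\qquad
Z_k=\frac{e^{\eta A_{k-1}}}{\operatorname{Tr}e^{\eta A_{k-1}}}.
$$

Let $\hat\pi_k$ be the diagonal of $HZ_kH$. It is a price, because $H\operatorname{diag}(d)H\preceq I$ for $d\in\mathcal D$. The procedure announces a vector $\pi_k$ with

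$$
\hat\pi_k/(1+\tau)\le\pi_k\le\hat\pi_k,\tag{2}
$$

whose computation is described at the end of the proof.

We show by induction that

$$
\Phi_k^{1/r}\le\tau+(1+\tau)^2\sum_{l\le k}\beta_l\le2.\tag{3}
$$

This holds for $k=0$, since $\Phi_0=\tau^2$. For the induction step, let $E=A_k-A_{k-1}\succeq0$. If $r=1$, then $\lambda_{\max}(E)\le\beta_k\rho$. If $r=2$, the operator norms of $\operatorname{diag}(\sigma_{k-1})H$ and $\operatorname{diag}(\theta_k)H$ are at most $2$ and $\rho$, so

$$
\lambda_{\max}(E)\le4\beta_k\rho+\beta_k^2\rho^2\le5\beta_k\rho.
$$

In both cases $\eta E\preceq\tau I$, and hence $e^{\eta E}\preceq I+(1+\tau)\eta E$. The Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$ gives

$$
\Phi_k\le\Phi_{k-1}+(1+\tau)\langle Z_k,E\rangle
=\Phi_{k-1}+(1+\tau)\,\hat\pi_k'(\sigma_k^r-\sigma_{k-1}^r).
$$

Put $f=\Phi_{k-1}^{1/r}$ and $g=(1+\tau)\beta_k$. We have $\hat\pi_k'\sigma_{k-1}^r=\langle Z_k,A_{k-1}\rangle\le f^r$, and (2) gives $\hat\pi_k'(\beta_k\theta_k)^r\le g^r$. By Minkowski's inequality and the monotonicity of $s\mapsto(s+g)^r-s^r$,

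$$
\Phi_k\le f^r+(1+\tau)\big((f+g)^r-f^r\big)\le\big(f+(1+\tau)g\big)^r.
$$

This proves (3). It follows that $\mu_R(\sigma_m)\le(1+\tau)\big(\tau+(1+\tau)^2\big)\le1+6\tau$.

It remains to achieve (2). By (3), $0\preceq A_{k-1}\preceq4I$. So the Taylor polynomial $S$ of degree $\lceil12\eta\rceil$ of $e^{\eta A_{k-1}/2}$ satisfies

$$
(1-\tau/10)\,e^{\eta A_{k-1}}\preceq S^2\preceq e^{\eta A_{k-1}}.
$$

Draw a fresh, suitably normalized Gaussian matrix $\Gamma$ with $O(\tau^{-2}\log(n/\delta))$ rows. By chi-square concentration, with probability at least $1-\delta$ it preserves the squared norms of all columns of $S$ and $SH$ within a factor $1\pm\tau/10$. Then $|\Gamma SHe_i|^2/\sum_j|\Gamma Se_j|^2$ is within a factor $\sqrt{1+\tau}$ of the $i$th entry of $\hat\pi_k$. Dividing by $\sqrt{1+\tau}$ gives (2). Each row of $\Gamma$ requires $O(\eta)$ multiplications by $H$, which gives the stated cost. ∎

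Responses with $\theta^r\le\kappa\mathbf 1$ have $\mu(\theta)\le\kappa^{1/r}$. A direct use of Proposition 3 would thus cost about $\kappa^{1/r+1/2}$ products. The next result reduces the extra exponent from $1/2$ to $1/(2J)$.

**Proposition 4.** *Let $J,K\ge1$ be integers and $\tau=1/(12K)$. There is a procedure with $T$ rounds, where*

$$
\sqrt{8\kappa K}\le T\le\kappa^{1/r}(C\log n)^JK^4,
$$

*such that the following holds with probability at least $1-\delta$. As long as the responses $\theta_t\ge0$ satisfy*

$$
\theta_t^r\le\kappa\mathbf 1,\qquad\pi_t'\theta_t^r\le1+\tau,
$$

*the announced vectors $\pi_t$ are prices, and at the end $\bar\theta=\sum_tt\theta_t/\sum_tt$ satisfies $\mu(\bar\theta)\le1+1/K$. The number of products is at most*

$$
\kappa^{\frac1r+\frac1{2J}}(C\log n)^JK^8\log^3(n\kappa K/\delta).
$$

*Proof.* Let $B=\kappa^{1/J}$ and $R_j=Q+(B^j-1)I$ for $0\le j\le J$. The spectrum of $R_j$ lies in $[B^j,2\kappa]$. Also $BR_j-R_{j+1}=(B-1)(Q-I)\succeq0$, so

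$$
\mu_{R_j}\le B^{1/r}\mu_{R_{j+1}}.
$$

Put $L=(2J/\tau)^{1/r}$ and $T=m_0m_1\cdots m_{J-1}$, where

$$
m_0=\lceil20LB^{1/r}\tau^{-3}\log n\rceil,\qquad m_j=\lceil20\cdot6^3B^{1/r}\log n\rceil\quad(1\le j<J).
$$

The bounds on $T$ follow.

Split the rounds into nested intervals, called blocks. The block of level $0$ is $[T]$. Each block of level $j<J$ consists of $m_j$ blocks of level $j+1$ of equal length, so blocks of level $J$ are single rounds. For a block $\mathcal B$, define its weight as $\sum_{t\in\mathcal B}t$, and let $\theta_{\mathcal B}$ be the average of its responses with weights $t$. The weights of the sub-blocks of a block of level $j$ form a positive arithmetic progression. Hence each is at most a fraction $2/m_j$ of their sum.

For each block of level $j<J$, run a fresh copy of Proposition 3 with $R=R_j$. Its rounds are the sub-blocks, its responses are their averages, and the $\beta_k$ are their normalized weights. Its parameters $(\tau,L,\rho)$ are

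$$
(\tau,\;1+3\tau,\;2LB^{1/r})\ \text{ for }j=0,\qquad(1/6,\;L,\;2B^{1/r})\ \text{ for }j\ge1.
$$

Give each price computation failure probability $\delta/(JT)$, and assume that none fails.

In round $t$, one copy is active at each level $j$, with current price $\pi^{[j]}$. We announce

$$
\pi_t=(1-\tau)\pi^{[0]}+\frac\tau J\sum_{j=1}^{J-1}\pi^{[j]},
$$

which is again a price. The response then satisfies

$$
(\pi^{[0]})'\theta_t^r\le1+3\tau,\qquad(\pi^{[j]})'\theta_t^r\le L^r\quad(j\ge1).
$$

Since $\pi^{[j]}$ is constant on each block of level $j+1$, convexity gives the same inequality for the average over that block.

We claim that $\mu_{R_j}(\theta_{\mathcal B})\le2L$ for every completed block $\mathcal B$ of level $j\ge1$. For $j=J$ this follows from $R_J\succeq\kappa I$. If the claim holds at level $j+1$, then every response passed to a copy of level $j$ has $\mu_{R_j}\le2LB^{1/r}$. So both hypotheses of Proposition 3 hold for that copy. For $j\ge1$ its conclusion is the claim. For $j=0$ it gives

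$$
\mu(\bar\theta)\le(1+6\tau)(1+3\tau)\le1+1/K.
$$

Finally, level $j$ computes $m_0\cdots m_j\le B^{(j+1)/r}(C\log n)^JK^4$ prices. Each costs $O(\sqrt{\kappa/B^j}\,K^4)$ products, times the cube of a logarithm that is $O(J\log(n\kappa K/\delta))$. For $j<J$ and $r\in\{1,2\}$,

$$
B^{(j+1)/r}\sqrt{\kappa/B^j}\le\kappa^{1/r}\sqrt B.
$$

Summing over $j$ and absorbing powers of $J$ into $C^J$ completes the proof. ∎

### 3.3. The algorithm

Let $K=\lceil9/\varepsilon\rceil$, and take $\tau$ and $T$ from Proposition 4. The algorithm has $K$ stages. For a stage with center $z^c$, define

$$
F(y)=q(y)+\|y-y^c\|_Q^2,\qquad\varphi(z,\theta)=h(u)+(r-1)|u-u^c|^2+\theta'w^c(z),
$$

and $M=F+\varphi$. Unlike $G$, the model $M$ is convex in $z$ for every $\theta\ge0$. By Proposition 2(c),

$$
(1-\mu(\theta))\|z-z^c\|^2\le M(z,\theta)-G(z,\theta)\le(1+\mu(\theta))\|z-z^c\|^2.\tag{4}
$$

Let $s_t=t(t+1)/2$ and $y_0=\bar y_0=y^c$. For $t=1,\dots,T$, do the following.

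1. Let $p_t=(s_{t-1}\bar y_{t-1}+ty_{t-1})/s_t$, and let $\ell_t$ be the affine function tangent to $F$ at $p_t$.
2. Obtain $\pi_t$ from Proposition 4. For any budget $c_t\in[1,1+\tau]$, compute a saddle point $(z_t,\theta_t)$, with $z_t=(u_t,y_t)$, of
$$
\min_{z\in\mathcal Z}\ \max_{\theta\in\Theta_t}\ \Psi_t(z,\theta):=\ell_t(y)+\varphi(z,\theta)+\frac{4\kappa}t|y-y_{t-1}|^2,\tag{5}
$$
where $\Theta_t=\{\theta\ge0:\theta^r\le\kappa\mathbf 1,\ \pi_t'\theta^r\le c_t\}$.
3. Respond with $\theta_t$, and let $\bar y_t=(s_{t-1}\bar y_{t-1}+ty_t)/s_t$.

The stage returns

$$
\bar\theta=\sum_t\frac t{s_T}\theta_t,\qquad z^+=\sum_t\frac t{s_T}(u_t,p_t),\qquad\bar\nu=\sum_t\frac t{s_T}\Psi_t(z_t,\theta_t).
$$

A saddle point of (5) exists by the minimax theorem. Indeed, $\Psi_t$ is convex in $z$ and affine in $\theta$, the set $\Theta_t$ is compact and convex, and $\max_{\theta\in\Theta_t}\Psi_t$ has compact sublevel sets in $\mathcal Z$. For $r=1$ the last fact uses that $\Theta_t$ contains a positive vector. Dualizing the maximum gives the conic quadratic program mentioned after Theorem 1.

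**Proposition 5.** *If the procedure of Proposition 4 succeeds, then $\bar\nu\ge v^*$ and, for all $z\in\mathcal Z$,*

$$
G(z,\bar\theta)\ge\bar\nu+2\|z-z^+\|^2-2(1+1/K)\|z-z^c\|^2.\tag{6}
$$

*Proof.* We have $F(y)=\ell_t(y)+2\|y-p_t\|_Q^2$ and $\bar y_t-p_t=(t/s_t)(y_t-y_{t-1})$. Since $\ell_t\le F$ and $t^2\le2s_t$,

$$
s_tF(\bar y_t)\le s_{t-1}F(\bar y_{t-1})+t\ell_t(y_t)+4\kappa|y_t-y_{t-1}|^2.
$$

Let $d^*$ maximize $v$ over $\mathcal D$, and let $\theta^*=(d^*)^{1/r}$. Then $\theta^*\in\Theta_t$, so $\Psi_t(z_t,\theta_t)\ge\Psi_t(z_t,\theta^*)$. Sum the displayed inequality over $t$ and use the convexity of $\varphi(\cdot,\theta^*)$. With $\bar z=\sum_t(t/s_T)z_t$, this gives

$$
\bar\nu\ge M(\bar z,\theta^*)\ge G(\bar z,\theta^*)\ge v^*,
$$

where the last two inequalities use (4) and Proposition 2(a).

Next, $z_t$ minimizes $\Psi_t(\cdot,\theta_t)$ over $\mathcal Z$. Strong convexity yields

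$$
\Psi_t(z,\theta_t)\ge\Psi_t(z_t,\theta_t)+\frac{4\kappa}t|y-y_t|^2+2(r-1)|u-u_t|^2.
$$

In terms of $M$, this reads

$$
M(z,\theta_t)\ge\Psi_t(z_t,\theta_t)+2\|z-(u_t,p_t)\|^2+\frac{4\kappa}t\big(|y-y_t|^2-|y-y_{t-1}|^2\big).
$$

Average with weights $t/s_T$. The last terms telescope, and $|y-y^c|\le\|z-z^c\|$, so

$$
M(z,\bar\theta)\ge\bar\nu+2\|z-z^+\|^2-\frac{8\kappa}{T^2}\|z-z^c\|^2.
$$

Now (6) follows from (4), because $8\kappa/T^2\le1/K$ and $\mu(\bar\theta)\le1+1/K$. ∎

**Proposition 6.** *Let $r=2$, let $\mathcal Y$ be a product of closed intervals, and let $\pi=\pi_t$ be a price. Then (5) can be solved exactly, for some $c_t\in[1,1+\tau]$, in $O(n\tau^{-1}\log^2(n\kappa/\tau))$ operations.*

*Proof.* For fixed $\theta$, the minimizer in $z$ is unique. Its coordinates $u_i,y_i$ are continuous piecewise affine functions of $\theta_i$ with $O(1)$ pieces. Hence $\min_z\Psi_t=\sum_i\psi_i(\theta_i)$, where each $\psi_i$ is concave, continuously differentiable and piecewise quadratic with $O(1)$ pieces. It suffices to maximize this sum over $\Theta_t$.

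For $\lambda>0$, let $\theta_i(\lambda)$ maximize $\psi_i(s)-\lambda\pi_is^2$ on $[0,\sqrt\kappa]$. This function of $\lambda$ is continuous and nonincreasing. Define it at $0$ and $\infty$ by its limits, so that $\theta(\infty)=0$. The vector $\theta(\lambda)$ is optimal for the budget $c(\lambda)=\pi'\theta(\lambda)^2$, and $\theta(0)$ is optimal for every budget of at least $c(0)$. We may therefore assume $c(0)>1+\tau$.

Consider the grid of numbers $(\tau/6)(1+\tau/6)^l$, $l=0,1,\dots$. For each $i$ and each grid point $g<\theta_i(0)$, the unique solution of $\theta_i(\lambda)=g$ is $\lambda=\psi_i'(g)/(2\pi_ig)$. Sort these $O(n\tau^{-1}\log(\kappa/\tau))$ numbers together with $0$ and $\infty$. By binary search, find consecutive ones $\lambda_-<\lambda_+$ with $c(\lambda_-)\ge1>c(\lambda_+)$.

No grid point lies strictly between $\theta_i(\lambda_+)$ and $\theta_i(\lambda_-)$, so

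$$
\theta_i(\lambda_-)\le(1+\tau/6)\,\theta_i(\lambda_+)+\tau/6.
$$

Since $\mathbf 1\in\mathcal D$, we have $\sum_i\pi_i\le1$. Therefore $\sqrt{c(\lambda_-)}\le1+\tau/3$, and we take $c_t=c(\lambda_-)$. ∎

*Proof of Theorem 1.* Let $z^{(0)}=(0,\tilde y)$. For $k=1,\dots,K$, run a stage with center $z^{(k-1)}$ and failure probability $\delta/K$. Denote its outputs by $\theta^{(k)},z^{(k)},\nu^{(k)}$, and assume that all stages succeed.

Let $\omega_k=(1+1/K)^{-k}$, so that $\sum_{k=1}^K\omega_k\ge K/2$. Let $\theta$ and $\nu$ be the averages of the $\theta^{(k)}$ and the $\nu^{(k)}$ with weights $\omega_k$. The algorithm returns $\nu$ and

$$
d=\hat\theta^r,\qquad\text{where }\hat\theta=\theta/(1+1/K).
$$

Convexity of $\mu$ gives $d\in\mathcal D$, so $v(d)\le v^*\le\nu$.

Multiply (6) for stage $k$ by $\omega_k$ and sum. The distances telescope, and we obtain

$$
G(z,\theta)\ge\nu-\frac4K\|z-z^{(0)}\|^2\qquad\forall z\in\mathcal Z.
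$$

Put $\Delta(z)=G(z,\hat\theta)-v_0$ and $e=\|\tilde y-\hat y\|_Q^2$. Proposition 2(b) gives

$$
G(z,\theta)-v_0\le(1+1/K)\Delta(z),\qquad\|z-z^{(0)}\|^2\le2\Delta(z)+2e.
$$

Thus $\nu-v_0\le(1+9/K)\Delta(z)+8e/K$. The infimum of $\Delta$ over $\mathcal Z$ is $v(d)-v_0$, so

$$
\nu-v(d)\le\frac9K\big(v(d)-v_0+e\big),
$$

which implies (1).

There are $KT$ subproblems, each prepared with $O(1)$ products in addition to those used for prices. The counts now follow from Propositions 4 and 6. ∎

If the subproblems may contain $Q$, as the perspective relaxation does, their number can be bounded independently of $\kappa$.

**Corollary 1.** *Let $\varrho$ be the largest eigenvalue of $Q^{-1}$ after symmetric scaling to unit diagonal, so that $\varrho\le\min\{n,\kappa\}$. If subproblems with objective $M$ are allowed, then $O(\varrho^{1/r}\varepsilon^{-4}\log n)$ of them, together with the price computations, suffice to obtain $d\in\mathcal D$ and (1) with probability at least $1-\delta$.*

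*Proof.* In (5), replace $\Psi_t$ by $M$, take $c_t=1$, and replace the upper bounds by $\theta_i^r\le1/(Q^{-1})_{ii}$. These bounds hold whenever $\theta^r\in\mathcal D$, and they imply $\mu(\theta_t)\le\varrho^{1/r}$. Obtain the prices from Proposition 3 with $R=Q$, $L=1$, $\tau=1/(6K)$ and equal weights. Then $M(z_t,\theta_t)\ge v^*$ and

$$
M(z,\theta_t)\ge M(z_t,\theta_t)+2\|z-z_t\|^2.
$$

Averaging and using (4) gives (6), with $z^+$ the mean of the $z_t$. The rest of the proof is unchanged. ∎

## 4. The lower bound

We show that estimating $v^*$ includes estimating an entry of $Q^{-1}$. The argument that follows is a variant of the Wishart method of Braverman et al. [4].

*Proof of Theorem 2.* Let $\hat y=(1,\kappa,\dots,\kappa)$, $b=-2Q\hat y$ and $a=\kappa e_1$. Then $q(y)=v_0+\|y-\hat y\|_Q^2$ with $v_0=b'\hat y/2$. Put $\sigma=1/(Q^{-1})_{11}\le\kappa$.

We first show that $v^*=v_0+\sigma$. The point $x=\mathbf 1-e_1$, $y=\hat y-\sigma Q^{-1}e_1$ is feasible for $(\mathsf{QI})$ and has value $v_0+\sigma$. Conversely, $\sigma e_1\in\mathcal D$. For this diagonal, the perspective objective exceeds $v_0$ by at least

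$$
\sigma x_1+\sigma(y_1-1)^2+\sigma\Big(\frac{y_1^2}{x_1}-y_1^2\Big)=\sigma+\sigma\frac{(x_1-y_1)^2}{x_1}\ge\sigma.
$$

Hence the algorithm, with one extra product to form $b$, yields a number in $[\sigma,2\sigma]$.

Now let $W=\Gamma\Gamma'$, where $\Gamma$ is an $n\times p$ standard Gaussian matrix and $p\in\{n,n+40\}$. There is an absolute constant $c_0>0$ such that, for large $n$,

$$
(c_0/n)I\preceq W\preceq(n/c_0)I
$$

with probability at least $0.99$ [7, 20]. Take $n=\lfloor c_0\sqrt\kappa\rfloor$ and $Q=(n/c_0)W$.

The number $1/(W^{-1})_{11}$ is the squared distance from the first row of $\Gamma$ to the span of the others, so it has law $\chi^2_{p-n+1}$. With probability at least $0.99$, it is below $7$ when $p=n$ and above $14$ when $p=n+40$. The algorithm therefore identifies $p$ with probability at least $0.64$ in either case.

Suppose it makes $k\le n/2$ queries, including the one for $b$. We may fix its random bits and assume that the queries are orthonormal. In an orthonormal basis starting with the first query, rotation invariance of $\Gamma$ gives

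$$
W=\begin{pmatrix}s&\sqrt s\,g'\\ \sqrt s\,g&gg'+\widetilde W\end{pmatrix}.
$$

Here $s\sim\chi^2_p$, the vector $g$ is standard Gaussian, $\widetilde W$ is a Wishart matrix of order $n-1$ with $p-1$ degrees of freedom, and the three are independent. The first answer reveals $(s,g)$, and later queries amount to queries to $\widetilde W$. By induction, the transcript is a function of independent variables with laws $\chi^2_p,\dots,\chi^2_{p-k+1}$ and of independent standard Gaussian vectors. This function does not depend on $p$.

The second derivative of the log-gamma function at $\xi>1$ is at most $1/(\xi-1)$. By Taylor's formula, the Kullback–Leibler divergence of $\chi^2_l$ from $\chi^2_{l+40}$ is thus at most $400/(l-2)$. The divergence between the two transcripts is therefore $O(k/n)$. By Pinsker's inequality, their total variation distance is $O(\sqrt{k/n})$, for every choice of the random bits. Identifying $p$ requires this distance to be at least $0.28$, so $k=\Omega(n)=\Omega(\sqrt\kappa)$. ∎

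## 5. Conclusion

For $\ell_0$-penalized problems with a positive definite matrix and simple bounds, Shor's bound and a nearly optimal perspective diagonal can be computed to fixed relative accuracy with $\kappa^{1/2+\alpha}\operatorname{polylog}(n)$ products, for any $\alpha>0$. The exponent $1/2$ is optimal for estimating the bound. The dependence on $\varepsilon$ is large, and we have not tested the method numerically. It remains open whether the exponent $1$ obtained under general constraints on the indicators can be lowered.

## References

[1] Z. Allen-Zhu, Y. T. Lee and L. Orecchia (2016). Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. *SODA*.

[2] S. Arora and S. Kale (2016). A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63.

[3] D. Bienstock (1996). Computational study of a family of mixed-integer quadratic programming problems. *Mathematical Programming*, 74.

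[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.

[5] H. Dong, K. Chen and J. Linderoth (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

[6] D. Drusvyatskiy and C. Paquette (2019). Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178.

[7] A. Edelman (1988). Eigenvalues and condition numbers of random matrices. *SIAM Journal on Matrix Analysis and Applications*, 9.

[8] A. Frangioni and C. Gentile (2006). Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106.

[9] A. Frangioni and C. Gentile (2007). SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Operations Research Letters*, 35.

[10] O. Günlük and J. Linderoth (2010). Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 124.

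[11] S. Han, A. Gómez and A. Atamtürk (2021). The equivalence of optimal perspective formulation and Shor's SDP for quadratic programs with indicator variables. arXiv preprint.

[12] D. Hou, T. P. D. Nguyen, K.-C. Toh and G. Wang (2026). Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.

[13] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian (2023). Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*.

[14] G. Lan (2016). Gradient sliding for composite optimization. *Mathematical Programming*, 159.

[15] Y. Nesterov (2013). Gradient methods for minimizing composite functions. *Mathematical Programming*, 140.

[16] N. Z. Shor (1987). Quadratic optimization problems. *Soviet Journal of Computer and Systems Sciences*, 25.

[17] Z. Song and R. Zhang (2026). A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757.

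[18] L. N. Trefethen (2013). *Approximation Theory and Approximation Practice*. SIAM.

[19] P. Tseng (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

[20] R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

[21] B. Wu, X. Sun, D. Li and X. Zheng (2017). Quadratic convex reformulations for semicontinuous quadratic programming. *SIAM Journal on Optimization*, 27.

[22] X. Zheng, X. Sun and D. Li (2014). Improving the performance of MIQP solvers for quadratic programs with cardinality and minimum threshold constraints: A semidefinite program approach. *INFORMS Journal on Computing*, 26.
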